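# Maximum entropy based testing in sparse edge–triangle ERGMs: quantized cliques and hubs, and a sharp sample size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from the sparse edge–triangle exponential random graph model (ERGM) of Cook and Dembo resembles $G(m,p)$ with a planted clique or hub. Ghosh, Karmakar and Lahiry asked whether their maximum entropy (MaxEnt) test extends to sparse ERGMs with such planted structure. We determine the fluctuations of the edge–triangle model and answer their question for it. We assume that $m^{-1/2}\log^4m\le p\ll1$ and that the limiting variational problem has a unique, nonzero, nondegenerate maximizer.

We prove that the planted set is exactly identifiable and that its size, although it diverges, concentrates on two consecutive integers. The triangle count is asymptotically a mixture of at most two widely separated Gaussians.

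For the power Hamiltonian with exponent $\gamma\in(0,2)$, this gives a sharp threshold $n_*$ for the number $n$ of observed networks: $n_*=p^{-(1-\gamma/2)}$ in the clique phase and $n_*=p^{-3}$ in the hub phase. If $n\gg n_*$, the studentized MaxEnt Lagrange multiplier is uniformly asymptotically normal and efficient. If $n\ll n_*$, the worst-case size of the test tends to one. We also find the worst-case separation rate over all tests, for every $n$. In the clique phase, $n_*^{1-\varepsilon}$ networks give the same rate as a single network.

## 1 Introduction

A goodness-of-fit test based on a motif count needs the null fluctuations of that count. These are well understood when the network is close to an Erdős–Rényi graph. We study a model in which it is not, because a small set of vertices carries a positive fraction of all triangles.

### 1.1 Fluctuations and testing in ERGMs

Dense ferromagnetic ERGMs look, to first order, like mixtures of Erdős–Rényi graphs [4]. Concentration inequalities and central limit theorems are known for them in the subcritical regime [6, 7] and inside metastable wells [15, 16]. Liu, Liu and Lu [12] obtain normal and Poisson approximations for a sparse model with a linear triangle reward and a two-star penalty.

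Ghosh, Karmakar and Lahiry [8] test a network model from $n$ independent samples, using the Lagrange multiplier of an entropy maximization problem. Related tests for moment conditions appear in econometrics [10]. The theory in [8] covers graphs of fixed size, sparse Erdős–Rényi graphs and dense subcritical ERGMs. The first open problem posed there is to treat the sparse ERGMs of Cook and Dembo [5].

### 1.2 Sparse ERGMs and planted structure

Following an idea of Lubetzky and Zhao [13], Cook and Dembo reward a sublinear function of the motif counts. Using nonlinear large deviations [3, 14], they show that a typical sample is close to $G(m,p)$ with a planted clique or hub. This description locates the size of the planted set up to a factor $1+o(1)$. To our knowledge, no fluctuation result is known for these models.

For triangles, the logarithmic weight of a clique of size $k$ is of order $m^2p^2\log(1/p)$, and large deviation theory gives its leading term. The law of $k$ is governed by the second difference of this weight. We compute that second difference with additive error $o(1)$.

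**Our Contributions.** We treat the edge–triangle model with
$$m^{-1/2}\log^4m\le p,\qquad p\to0,\tag{1.1}$$
at the regular parameters defined in Section 2.3. Up to the logarithmic factor, (1.1) is the whole range in which a hub, whose size is of order $mp^2$, has many vertices.

*Exact structure and quantization.* Thresholding local triangle counts identifies a set $S$. Complementing the clique or hub on $S$ leaves a graph in which every degree and codegree is asymptotically that of $G(m,p)$. The size of $S$ concentrates on two values, and for most parameters on one.

*Fluctuations.* Given $|S|$, the triangle count is asymptotically Gaussian with an explicit variance. One more vertex in $S$ shifts its mean by a diverging number of standard deviations.

*Testing.* For power Hamiltonians we find the sample size at which the MaxEnt test becomes uniformly valid, and we prove its efficiency beyond that size. We also determine the worst-case separation rate over all tests.

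### 1.3 Outline of the paper

Section 2 describes the test and the model. Section 3 states the results, and Section 4 lists open questions. The proofs are in the appendices.

### 1.4 Notations

Graphs have vertex set $[m]$ and are identified with their edge sets. We write $N(v)$ for a neighbourhood, $\deg(v,A)=|N(v)\cap A|$, and $\operatorname{cod}(v,w)=|N(v)\cap N(w)|$. The number of edges inside a vertex set $A$ is $e(A)$, and the number of triangles is $T(G)$. Put
$$L=\log(1/p),\qquad r=m^2p^2L,\qquad t(G)=6T(G)/(mp)^3 .$$
Limits are taken as $m\to\infty$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. "W.o.p. $X=o(a)$" means that $|X|\le\varepsilon a$ w.o.p. for each fixed $\varepsilon>0$.

## 2 Background

### 2.1 Hypothesis testing via the MaxEnt principle

Let $G_1,\dots,G_n$ be independent networks, and let $h_i$ be $T(G_i)$ minus its null expectation. Maximize the entropy of a probability vector $(w_i)$ subject to $\sum w_ih_i=0$. The solution has $w_i\propto e^{-\hat\lambda_nh_i}$, where the Lagrange multiplier $\hat\lambda_n$ solves
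$$\sum_{i=1}^nh_ie^{-\lambda h_i}=0.\tag{2.1}$$
There is a unique root exactly when $\min h_i<0<\max h_i$. As in the fixed-size test of [8], we studentize:
$$Z_n=\sqrt n\,\hat s\,\hat\lambda_n,\qquad \hat s^2=\frac1n\sum_i(h_i-\bar h)^2 .$$

### 2.2 The sparse edge–triangle model

Let $g$ be continuous and nondecreasing on $[0,\infty)$, with $g(x)=o(x^{2/3})$ at infinity. Let $\mathbb P_0$ be the law of $G(m,p)$. The model of [5] is
$$\mathbb P_\beta(G)=\exp\{\beta r\,g(t(G))-\Psi(\beta)\}\,\mathbb P_0(G),\qquad\beta>0 .$$
Its Fisher information is $\Psi''(\beta)$. The main example is the *power Hamiltonian*
$$g(x)=(x-1)_+^{\gamma/3},\qquad0<\gamma<2.\tag{2.2}$$

### 2.3 Large deviations: cliques and hubs

The first-order behaviour is governed by the variational problem [5]
$$\max_{a,b\ge0}\ \big\{\beta g(1+a^{3/2}+3b)-a/2-b\big\}.\tag{2.3}$$
For fixed $a^{3/2}+3b$, the cost $a/2+b$ is strictly concave in $a^{3/2}$. Hence every maximizer has $ab=0$.

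Suppose the maximizer is unique and nonzero. If $a>0$, we are in the *clique phase* and put $s=\sqrt a$. Comparison with a hub gives $s>3/2$. If $b>0$, we are in the *hub phase* and put $s=b$. We use the following quantities.

| | clique phase | hub phase |
|---|---|---|
| planted pairs $\Pi_S$ | pairs inside $S$ | pairs meeting $S$ |
| size scale $d$ | $mp$ | $mp^2$ |
| triangle density $x(y)$ | $1+y^3$ | $1+3y$ |
| objective $f(y)$ | $\beta g(x(y))-y^2/2$ | $\beta g(x(y))-y$ |
| jump $J$ | $s^2m^2p^2/2$ | $m^2p/2$ |
| variance $\sigma^2$ | $\frac12(1+s^4)m^4p^5$ | $\big(\frac12(1+s)^2+s\big)m^4p^5$ |

We call $\beta$ **regular** if the maximizer of (2.3) is unique and nonzero, $g$ is $C^3$ near $x_*:=x(s)$, and $\kappa:=-f''(s)>0$. Regular parameters form an open set, on which $ds/d\beta>0$.

For (2.2), the optimal clique and hub values are constant multiples of $\beta^{2/(2-\gamma)}$ and $\beta^{3/(3-\gamma)}$. So every $\beta>0$ except one value $\beta_c$ is regular. The hub phase is $\beta<\beta_c$. The clique phase is $\beta>\beta_c$, and there $\kappa=2-\gamma$.

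## 3 Main Results

### 3.1 Generalities

Throughout we assume (1.1) and fix a compact interval $I$ of regular parameters, of positive length. All estimates are uniform over $\beta\in I$. Define
$$S(G)=\{v: v\text{ lies in at least }(mp)^2/2\text{ triangles}\},\qquad K=|S(G)|,\qquad\Gamma=\kappa r/d^2 .$$
Thus $\Gamma=\kappa L$ in the clique phase and $\Gamma=\kappa L/p^2$ in the hub phase. In both, $\Gamma\to\infty$.

### 3.2 The planted set

**Theorem 3.1 (Exact structure).** *Under $\mathbb P_\beta$ the following hold w.o.p.*

1. *$K=(s+o(L^{-3}))d$.*
2. *In the symmetric difference $G\triangle\Pi_{S(G)}$, every degree is $(1+o(1))mp$ and every codegree is $(1+o(1))mp^2$.*
3. *A fraction $(1+o(1))p$ of the pairs in $\Pi_{S(G)}$ is missing from $G$.*

**Theorem 3.2 (Quantization).**

*(a) There is an integer $k=k_m(\beta)$ such that $\mathbb P_\beta(K\notin\{k,k+1\})$ is at most $e^{-(1/2-o(1))\Gamma}$ plus a negligible term.*

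*(b) In the clique phase there is a real number $\zeta=\zeta_m(\beta)$ such that, for $|k-\zeta|$ bounded,*
$$\mathbb P_\beta(K=k)=(1+o(1))\frac{p^{\kappa(k-\zeta)^2/2}}{\sum_{j\in\mathbb Z}p^{\kappa(j-\zeta)^2/2}} .$$

*(c) For each $\varepsilon>0$, the set of $\beta\in I$ with $\max_k\mathbb P_\beta(K=k)<1-\varepsilon$ has Lebesgue measure $O(d^2/r)=o(1)$.*

### 3.3 Fluctuations of the triangle count

**Theorem 3.3.** *There are numbers $\mu_k$, defined for $|k/d-s|\le L^{-3}$, with $\mu_{k+1}-\mu_k=(1+o(1))J$ and the following property. Whenever $\mathbb P_\beta(K=k)\ge m^{-O(1)}$, conditionally on $K=k$,*
$$(T-\mu_k)/\sigma\xrightarrow{d}\mathcal N(0,1).$$
*Moreover, $\operatorname{Var}_\beta T=(1+o(1))(\sigma^2+J^2\operatorname{Var}_\beta K)$.*

The ratio $J/\sigma$ is of order $p^{-1/2}$ in the clique phase and $p^{-3/2}$ in the hub phase. In the clique phase of (2.2), Theorem 3.2(b) gives $J^2\operatorname{Var}K\ge cp^{-\gamma/2}\sigma^2$. So the standardized triangle count is not asymptotically normal at any $\beta>\beta_c$.

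### 3.4 Goodness-of-fit test

For the rest of this section, $g$ is the power Hamiltonian (2.2). We test $\mathbb H_0:\beta=\beta_0$, with $h_i=T(G_i)-\mathbb E_{\beta_0}T$.

**Test 3.1.** *Reject $\mathbb H_0$ if $|Z_n|>z_{\alpha/2}$, the upper $\alpha/2$ normal quantile, or if (2.1) has no unique root.*

Put $n_*=p^{-(1-\gamma/2)}$ in the clique phase and $n_*=p^{-3}$ in the hub phase.

**Theorem 3.4 (Sharp sample size threshold).** *Assume (2.2).*

*(a) Suppose $n/n_*\to\infty$. Let $\beta_0\in I$ be allowed to depend on $m$, fix $a\in\mathbb R$, and put $\beta_1=\beta_0+a/\sqrt{n\Psi''(\beta_0)}$. Then $Z_n\xrightarrow{d}\mathcal N(a,1)$ under $\mathbb P_{\beta_1}^{\otimes n}$. Under the null,*
$$\log\frac{d\mathbb P_{\beta_1}^{\otimes n}}{d\mathbb P_{\beta_0}^{\otimes n}}=aZ_n-\frac{a^2}2+o_P(1).$$

*(b) If $n/n_*\to0$, then $\sup_{\beta_0\in I}\mathbb P_{\beta_0}^{\otimes n}(\text{Test 3.1 rejects})\to1$.*

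Above the threshold, the size of Test 3.1 therefore tends to $\alpha$ uniformly. By the Neyman–Pearson lemma, its one-sided versions are asymptotically most powerful against local alternatives.

### 3.5 Sharp rates

The last result concerns all tests and all $n\ge1$. Define
$$\delta_n=\frac{\log(1+\sqrt{n_*/n})}{mpL}\quad\text{(clique phase)},\qquad\delta_n=\frac1{\sqrt n\,mp^{3/2}L}\quad\text{(hub phase)}.$$

**Theorem 3.5.** *Assume (2.2) and let $0<\delta\le|I|/2$. Then*
$$\inf_{\beta_0,\,\beta_0+\delta\in I}d_{\rm TV}\big(\mathbb P_{\beta_0}^{\otimes n},\mathbb P_{\beta_0+\delta}^{\otimes n}\big)\longrightarrow\begin{cases}1&\text{if }\delta/\delta_n\to\infty,\\0&\text{if }\delta/\delta_n\to0.\end{cases}$$

In the clique phase, $\delta_n\asymp1/(mp)$ for all $1\le n\le n_*^{1-\varepsilon}$. At the worst parameters, all the observed networks then have the same clique size.

## 4 Discussion

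The test fails below $n_*$ for a concrete reason. The null mean of $T$ includes a contribution from networks with one extra planted vertex. A small sample contains no such network, yet it estimates the mean of the others accurately enough to detect the discrepancy.

Several cases remain open. We do not treat the transition point $\beta_c$, densities below (1.1), or motifs other than the triangle. We determine the law of the clique size up to its centre $\zeta$, but give no closed formula for $\zeta$. It would also be useful to calibrate the test for $n\ll n_*$, perhaps by conditioning on the observed values of $K$.

## Appendix A. Notational Preliminaries

To obtain uniformity, we let $\beta=\beta_m\in I$ be an arbitrary convergent sequence. Put $\eta=L^{-3}$ and $\ell=\log\frac p{1-p}=-L+O(p)$. By (1.1),
$$\eta^2mp^2\ge\log^2m,\qquad1/d=o(\eta),\qquad m=o(m^2p^2).$$
Also $p^cL^C=o(\eta)$ for all constants $c,C>0$.

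A graph has weight $\exp\{\Phi(T(G))+\ell|G|\}$, where $\Phi(T)=\beta rg(6T/(mp)^3)$. Let $\theta=6\beta g'(x_*)L/(mp)$. Since $f'(s)=0$,
$$\theta=\frac{2L}{smp}\quad\text{(clique)},\qquad\theta=\frac{2L}{mp}\quad\text{(hub)}.$$
When $t=x_*+O(\varepsilon)$ with $\varepsilon$ small,
$$\Phi'=(1+O(\varepsilon))\theta,\qquad\Phi''=(36\beta g''(x_*)+O(\varepsilon))L/(mp)^4.\tag{A.1}$$
Given all other pairs, the log-odds that a pair $e$ is an edge equal
$$\ell+\Delta_e,\qquad\Delta_e=\Phi\big(T(G\setminus e)+\operatorname{cod}(e)\big)-\Phi\big(T(G\setminus e)\big).\tag{A.2}$$

For $S\subset[m]$ write $O=[m]\setminus S$. Let $\Omega_S$ be the set of graphs $Y$ such that, for all distinct $w,z$:

- (Q1) $|\deg_Y(w)-mp|$ is at most $\eta mp$ if $w\in O$, and at most $\sqrt\eta\,mp$ if $w\in S$;
- (Q2) $|\operatorname{cod}_Y(w,z)-mp^2|$ is at most $\eta mp^2$ if $w,z\in O$, and at most $mp^2$ otherwise;
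- (Q3) $\deg_Y(w,S)-2p|S|$ is at most $\eta mp^2$.

Define $\Omega_S'$ by halving these five bounds. Let $\mathcal K=\{k:|k/d-s|\le\eta\}$.

Suppose $|S|\in\mathcal K$, $Y\in\Omega_S$ and $G=Y\triangle\Pi_S$. There are $(1+O(\eta))m^3p^3/6$ triangles inside $O$. In the clique phase there are $(1+O(p))|S|^3/6$ inside $S$. In the hub phase there are $(1+O(\eta))|S|m^2p/2$ with exactly one vertex in $S$. The remaining triangles number $O(m^3p^4)$. Thus
$$t(G)=x(|S|/d)+O(\eta).\tag{A.3}$$
Each vertex of $S$ lies in $(1+O(\eta))J$ triangles, and each vertex of $O$ in $O(m^2p^3)$. Hence $S(G)=S$.

Let $\mathcal W_k$ be the event that $G\triangle\Pi_S\in\Omega_S$ for some $S$ of size $k$. This event does not depend on $\beta$. Put
$$W_k=\mathbb P_\beta(\mathcal W_k),\qquad R_k=\log(W_{k+1}/W_k),\qquad\mu_k=\mathbb E_\beta[T\mid\mathcal W_k].$$

## Appendix B. Proof Outline

The theorems follow from three propositions. Let $A_G$ be the adjacency matrix. Let $Q_S$ have entries $1$ on $\Pi_S$, $p$ on the other pairs and $0$ on the diagonal.

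**Proposition B.1.** *W.o.p. $t(G)=x_*+o(1)$, and there is a set $S_0$ with $|S_0|=(s+o(1))d$ and $\|A_G-Q_{S_0}\|_{\rm op}=o(mp)$.*

For $mp^4\gg\log m$, the spectral statement is [5, Theorem 1.5(b)]. We reach the range (1.1) with the method of Harel, Mousset and Samotij [9].

**Proposition B.2.** *W.o.p. the conclusions of Theorem 3.1 hold and $G\triangle\Pi_{S(G)}\in\Omega_{S(G)}$.*

Here we remove all exceptional vertices and pairs from the spectral description. Passing from a global approximation to local estimates by resampling a vertex was done for dense ERGMs in [1].

**Proposition B.3.** *Uniformly, when the sizes involved lie in $\mathcal K$:*

*(i) $\log\mathbb E_\beta[e^{z(T-\mu_k)/\sigma}\mid\mathcal W_k]\to z^2/2$ for each $z\in\mathbb R$;*

*(ii) $\mu_{k+1}-\mu_k=(1+o(1))J$;*

*(iii) $R_{k-1}-R_k=(1+O(\eta))\Gamma$.*

The key observation is that a planted pair is missing with probability about $p$, just as an unplanted pair is present with probability about $p$. (Pairs inside a hub are missing even less often.) So $Y=G\triangle\Pi_S$ looks much the same for neighbouring sizes of $S$. In the variables $Y$ we can interpolate between these sizes without passing through the unstable states in which a vertex is partly planted.

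## Appendix C. Proofs of the main Theorems

Theorem 3.1 is contained in Proposition B.2. That proposition also shows that $\bigcup_{k\in\mathcal K}\mathcal W_k$ holds w.o.p. Since $K$, $T$ and $rg(t(G))$ are polynomially bounded, the complement affects their moments negligibly.

**Proof of Theorems 3.2 and 3.3.** Let $k_0$ maximize $W_k$ on $\mathcal K$. By Proposition B.2, $k_0=sd+o(\eta d)$. We have $R_{k_0-1}\ge0\ge R_{k_0}$, and by Proposition B.3(iii) the $R_k$ decrease in steps of $(1+O(\eta))\Gamma$.

The lighter neighbour of $k_0$ therefore has weight at most $e^{-(1/2-o(1))\Gamma}$. The values at distance at least two from $k_0$ have total weight at most $e^{-(1-o(1))\Gamma}$. This proves Theorem 3.2(a).

In the clique phase $\eta\Gamma\to0$. Define $\zeta$ by $R_{k_0}=\Gamma(\zeta-k_0-\frac12)$. Then $R_k=\Gamma(\zeta-k-\frac12)+o(1)$ for bounded $k-k_0$. Summing and normalizing gives (b).

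Theorem 3.3 follows from Proposition B.3(i), (ii) and the law of total variance.

Put $\varpi=\exp(-\min_k|R_k|)$. This is the weight of the heavier neighbour of $k_0$ relative to $k_0$. Under the weights $W_k$, the variance of $K$ and each absolute moment of $K-k_0$ are of order $\varpi$. Therefore
$$V:=\operatorname{Var}_\beta T\asymp\sigma^2+J^2\varpi,\qquad\mathbb E_\beta|T-\mathbb E_\beta T|^j\le C(\sigma^j+J^j\varpi)\quad(j=3,4).\tag{C.1}$$

Let $U=rg(t(G))$ and $\rho=\theta/\beta$, so that $\rho J\asymp r/d$. For two graphs in $\bigcup_{k\in\mathcal K}\mathcal W_k$, (A.1) and (A.3) give $U-U'=(1+O(\eta))\rho(T-T')$. Applying this to independent copies yields
$$\operatorname{Var}_\beta(U-\rho T)=o(\rho^2V),\qquad\Psi''=(1+o(1))\rho^2V,\qquad|\Psi'''|\le C\rho J\,\Psi''.\tag{C.2}$$
Since $\Psi'=\mathbb E_\beta U=O(r)$, we get $(r/d)^2\int_I\varpi\,d\beta\le C\int_I\Psi''\,d\beta=O(r)$. Markov's inequality proves Theorem 3.2(c). ∎

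We record how the weights move with $\beta$. By the same linearization,
$$\partial_\beta R_k=\mathbb E_\beta[U\mid\mathcal W_{k+1}]-\mathbb E_\beta[U\mid\mathcal W_k]=(1+o(1))\rho J.\tag{C.3}$$
In particular, $\log\varpi$ is $O(r/d)$-Lipschitz in $\beta$.

Let $k=\lfloor sd\rfloor$, evaluated at the midpoint of $I$. Vary $\beta$ so that $s(\beta)-k/d$ runs from $-\eta/2$ to $\eta/2$. Then $k_0-k$ runs from about $-\eta d/2$ to about $\eta d/2$, and $\eta d\to\infty$. By continuity,
$$R_k\text{ takes every value in }[-2\Gamma,0]\text{ on this range of }\beta.\tag{C.4}$$

**Proof of Theorem 3.4.** Put $\epsilon_i=(h_i-\bar h)/\hat s$ and $M=\max_i|\epsilon_i|/\sqrt n\le1$. Equation (2.1) reads $\sqrt n\,\bar h/\hat s=\chi(Z_n)$, where
$$\chi(z)=-\sqrt n\,\frac{\sum_i\epsilon_ie^{-z\epsilon_i/\sqrt n}}{\sum_ie^{-z\epsilon_i/\sqrt n}} .$$
Here $\chi(0)=0$, and $\chi'(z)$ is the variance of the $\epsilon_i$ under the tilted weights. Hence
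$$e^{-2|z|M}\le\chi'(z)\le e^{2|z|M}.\tag{C.5}$$

(a) In the clique phase $\varpi\ge cp^{\kappa/2}=c/n_*$. In the hub phase $J^2/\sigma^2\asymp n_*$. So in both phases $J^2/V\le Cn_*=o(n)$, and (C.1) gives $\mathbb Eh_1^4/V^2=o(n)$ under the null.

It follows that $\hat s^2/V\to1$ and $M\to0$ in probability. By Lyapunov's theorem, $\sum h_i/\sqrt{nV}$ is asymptotically standard normal. By (C.5), the root exists with probability tending to one, and $Z_n=\sum h_i/\sqrt{nV}+o_P(1)$.

Let $\delta=\beta_1-\beta_0$. Then $\rho J|\delta|=O(J/\sqrt{nV})\to0$. By (C.2), $\Psi''$ is constant up to a factor $1+o(1)$ between $\beta_0$ and $\beta_1$. The log-likelihood ratio is therefore
$$\delta\sum_i\big(U(G_i)-\mathbb E_{\beta_0}U\big)-\frac{a^2}2+o(1)=aZ_n-\frac{a^2}2+o_P(1),$$
again by (C.2). Le Cam's third lemma gives the limit under $\beta_1$.

(b) Fix $\varepsilon\in(0,1)$. By (C.4), choose $\beta_0$ with $R_k=\log(\varepsilon/n)$. Then
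$$W_{k-1}/W_k=(n/\varepsilon)e^{-(1+O(\eta))\Gamma}=o(1/n).$$
In the clique phase this uses $n^2p^\kappa=(n/n_*)^2\to0$. In the hub phase it uses $\Gamma\gg L$. Consequently $\mathbb E_{\beta_0}T-\mu_k\ge c\varepsilon J/n$, while all $n$ graphs lie in $\mathcal W_k$ with probability at least $1-\varepsilon-o(1)$.

Conditionally on that event, $\hat s=O_P(\sigma)$ and $\sqrt n\,\bar h\le O_P(\sigma)-c\varepsilon J/\sqrt n$. Since $n\ll n_*\le CJ^2/\sigma^2$, we get $\sqrt n\,\bar h/\hat s\to-\infty$. But by (C.5), acceptance forces $|\sqrt n\,\bar h/\hat s|\le z_{\alpha/2}e^{2z_{\alpha/2}}$. So the rejection probability is at least $1-\varepsilon-o(1)$. ∎

**Proof of Theorem 3.5.** The Hellinger affinity of the two product measures is $e^{-nD}$, where
$$D=\frac{\Psi(\beta_0)+\Psi(\beta_0+\delta)}2-\Psi\Big(\beta_0+\frac\delta2\Big)=\frac12\int_0^\delta\min(y,\delta-y)\,\Psi''(\beta_0+y)\,dy .$$
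We use $\Psi''\asymp\rho^2(\sigma^2+J^2\varpi)$.

*Hub phase.* Here $\rho\sigma\asymp mp^{3/2}L$, so $nD\ge c(\delta/\delta_n)^2$ for every $\beta_0$. If $\delta=o(\delta_n)$, choose $\beta_0$ with $R_k=-\Gamma/2$. Since $\delta r/d=O(p^{-3/2})=o(\Gamma)$, we have $\varpi\le e^{-\Gamma/3}$ on $[\beta_0,\beta_0+\delta]$. Hence $nD\le C(\delta/\delta_n)^2\to0$.

*Clique phase.* Put $u=\delta mpL$ and $q=\sqrt{n_*/n}$, so that $\delta/\delta_n=u/\log(1+q)$. Now $\Psi''\asymp(mpL)^2\varpi$ and $\varpi\ge c/n_*$.

Suppose $u=o(\log(1+q))$ and choose $\beta_0$ with $R_k=-\Gamma/2$. Then $\varpi\le Ce^{Cu}/n_*$ on $[\beta_0,\beta_0+\delta]$. So $nD\le Cu^2e^{Cu}/q^2\to0$.

Suppose $u/\log(1+q)\to\infty$, and pass to subsequences. If $q$ is bounded, then $nD\ge cu^2/q^2\to\infty$. If $q\to\infty$, then $u\to\infty$. Start at the midpoint of the interval and move in the direction that decreases the smallest $|R_k|$. By (C.3), the middle third contains a point where $\varpi\ge c\min(1,e^{cu}/n_*)$. Up to a constant, this bound persists on an interval of length $1/(mpL)$. Thus $nD\ge cu\min(1,e^{cu}/q^2)\to\infty$. ∎

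## Appendix D. Proofs of Propositions B.1 and B.2

### D.1 The spectral approximation

For a graph $B$ put $\bar t(B)=\mathbb E_0\,t(G\cup B)$. The next lemma is the argument of [9], in a form that is uniform in $x$.

**Lemma D.1.** *Fix $A>0$ and $0<\varepsilon<1/4$. For each $x\ge1$ there is a family $\mathcal B_x$ of graphs with $\bar t(B)\ge(1-2\varepsilon)x$ such that, uniformly in $x$,*
$$\mathbb P_0\big(t(G)\ge x,\ G\text{ contains no }B\in\mathcal B_x\big)\le e^{-Ax^{2/3}r},\qquad\sum_{B\in\mathcal B_x}p^{\varepsilon|B|}\le e^{o(x^{2/3}r)} .$$

*Proof.* Let $j=\lceil Ax^{2/3}r/\varepsilon\rceil$. Call $B$ a seed if $|B|\le3j$ and $\bar t(B)\ge(1-\varepsilon)x$. Expand $t(G)^j$ over sequences of triangles. If $G$ contains no seed, only sequences with no seed among their initial unions contribute. Summing out the last triangle repeatedly gives $\mathbb E_0[t^j;\text{no seed}]\le((1-\varepsilon)x)^j$. By Markov's inequality, $\mathbb P_0(t\ge x,\text{no seed})\le e^{-Ax^{2/3}r}$.

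From a seed, repeatedly delete an edge whose removal lowers $\bar t$ by less than $\varepsilon x/(3j)$. Let $\mathcal B_x$ consist of the resulting graphs. Each remaining edge $vw$ satisfies
$$\operatorname{cod}_B(v,w)+p(\deg_Bv+\deg_Bw)+mp^2\ge cx^{1/3}mp/L .$$
So both endpoints have degree at least $c'x^{1/3}mp/L$, or one has degree at least $c'x^{1/3}m/L$. The vertices of these two kinds number $O(x^{1/3}mpL^2)$ and $O(x^{1/3}mp^2L^2)$. Once they are chosen, $O(x^{2/3}m^2p^2L^4)$ pairs are available. The sum is thus at most
$$m^{Cx^{1/3}mpL^2}(1+p^\varepsilon)^{Cx^{2/3}m^2p^2L^4}=e^{o(x^{2/3}r)}.\qquad∎$$

**Proof of Proposition B.1.** Let $|B|=y(mp)^2$. Sorting triangles by their number of edges in $B$ gives
$$\bar t(B)\le1+\frac{6T(B)}{(mp)^3}+\frac{3\sum_v\deg_B(v)^2}{m^3p^2}+6yp.\tag{D.1}$$
A graph $F$ with $D^2/2$ edges satisfies
$$6T(F)=\sum_v2e(N(v))\le\sum_v\min(\deg(v)^2,D^2)\le D\sum_v\deg(v)=D^3.\tag{D.2}$$
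Hence $\bar t(B)\le1+(2y)^{3/2}+7y$. Lemma D.1 then gives $\mathbb P_0(t\ge x)\le e^{-cx^{2/3}r}$ for all $x\ge2$.

For bounded $y$, let $H$ be the set of vertices of degree at least $m\sqrt p$ in $B$. Then $|H|=O(mp^{3/2})$. Let $b(mp)^2$ edges meet $H$, and let the other $a(mp)^2/2$ edges form $F$. Only $|H||B|=o(m^3p^3)$ triangles of $B$ meet $H$. Vertices outside $H$ contribute $o(1)$ to the third term of (D.1). Using (D.2) for $F$ and $\deg^2\le m\deg$ on $H$, we obtain
$$\bar t(B)\le1+a^{3/2}+3b+o(1),\qquad y=a/2+b.\tag{D.3}$$

Put $\phi(x)=\min\{a/2+b:1+a^{3/2}+3b\ge x\}$. Lemma D.1 and (D.3) give $\mathbb P_0(t\ge x)\le e^{-(\phi(x)-o(1))r}$ for fixed $x$. Conversely, for $|S|=\lfloor sd\rfloor$ we have $\mathbb P_0(\Pi_S\subset G)=e^{-(\phi(x_*)+o(1))r}$. Given this event, $t$ has mean $x_*+o(1)$ and is at most $p^{-3}$. So it exceeds $x_*-\varepsilon$ with conditional probability at least $\varepsilon p^3/2$.

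The function $\beta g-\phi$ is maximized only at $x_*$, and $g(x)=o(x^{2/3})$. Laplace's method now shows that $|t-x_*|\le\varepsilon$ w.o.p., and that on this event
$$d\mathbb P_\beta/d\mathbb P_0\le e^{(\phi(x_*)+C\varepsilon)r}.\tag{D.4}$$

Fix $\xi>0$ and take $\varepsilon$ small in terms of $\xi$. Apply Lemma D.1 with $x=x_*-\varepsilon$ and $A=\phi(x_*)+1$. By (D.3), every member of $\mathcal B_x$ has $y\ge\phi(x_*)-C\varepsilon$. By (D.4), w.o.p. $G$ contains a member $B$ with $y\le\phi(x_*)+C'\varepsilon$. For such a $B$, the pair $(a,b)$ is close to the maximizer of (2.3), and the inequalities behind (D.3) are nearly tight. Below, $\varepsilon'\to0$ as $\varepsilon\to0$.

In the hub phase, $\sum_H\deg_B(m-\deg_B)\le\varepsilon'm^3p^2$. Let $S_0$ be the set of vertices of degree at least $m/2$ in $B$. In the clique phase, (D.2) yields a vertex with $2e(N(v))\ge(1-\varepsilon')D\deg(v)>0$ in $F$. Then $\deg(v)=(1+O(\varepsilon'))D$, and $S_0=N_F(v)$ spans almost all of $F$. In both cases $\big||S_0|/d-s\big|\le\xi$ and $|B\triangle\Pi_{S_0}|\le\xi^2(mp)^2$. Bounding the operator norm by the Frobenius norm, $\bar A_B:=\mathbb E_0[A_G\mid B\subset G]$ is within $2\xi mp$ of $Q_{S_0}$.

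The Kearns–Saul inequality [11] states that a Bernoulli($p$) variable $X$ satisfies $\mathbb Ee^{\lambda(X-p)}\le\exp\{(1-2p)\lambda^2/(4|\ell|)\}$. With a net of $9^m$ points on the sphere, it gives
$$\mathbb P_0\big(\|A_G-\bar A_B\|_{\rm op}>\xi mp\mid B\subset G\big)\le2\cdot9^me^{-c\xi^2r}.$$
Multiply by $p^{|B|}$, sum over $\mathcal B_x$, and use (D.4). The result is negligible when $\varepsilon$ is small compared with $\xi^2$. ∎

### D.2 From the spectral approximation to the exact structure

Let $\mathcal E$ hold w.o.p. Let $B=B(G)$ be a set of pairs such that, for $G\in\mathcal E$, flipping a pair of $B$ does not change $B$. Let $X$ count the pairs of $B$ in a specified state, present or missing. Let $\pi_e$ be the conditional probability of that state given all other pairs, and put $\Lambda=\sum_{e\in B}\pi_e$.

**Lemma D.2.** *(i) Suppose $x\gg\log m$ and $\Lambda\le X/4$ on $\mathcal E\cap\{x\le X\le x'\}$. Then $\mathbb P_\beta(2x\le X\le x')$ is negligible. In particular, if $\Lambda\le x/4$ on $\mathcal E$, then $X\le2x$ w.o.p.*

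*(ii) Let $\sqrt p\le\varepsilon\le1/10$ and $\varepsilon^2\lambda\gg\log m$. Suppose that on $\mathcal E$ we have $\pi_e\le\sqrt p$ for $e\in B$ and $|\Lambda-\lambda|\le\varepsilon\lambda$. Then $|X-\lambda|\le5\varepsilon\lambda$ w.o.p.*

*Proof.* Let $\Lambda^+$ be the sum of $\pi_e$ over the uncounted pairs of $B$. Let $\Lambda^-$ be the sum of $1-\pi_e$ over the counted ones. Detailed balance gives
$$\big|\mathbb E[\Lambda^+;X=j,\mathcal E]-\mathbb E[\Lambda^-;X=j+1,\mathcal E]\big|\le m^2\,\mathbb P(\mathcal E^c).$$
Write $a_j=\mathbb P(X=j,\mathcal E)$. The inequalities below hold up to negligible terms.

In (i), $\Lambda^+\le\Lambda$ and $\Lambda^-\ge X-\Lambda$. So $a_{j+1}\le a_j/3$ in the stated range.

In (ii), $\Lambda-\varepsilon X\le\Lambda^+\le\Lambda$ and $(1-\varepsilon)X\le\Lambda^-\le X$. So $a_{j+1}\le(1-\varepsilon)a_j$ for $j\ge(1+4\varepsilon)\lambda$, and $a_j\le(1-\varepsilon)a_{j+1}$ for $j+1\le(1-4\varepsilon)\lambda$. Iteration proves both claims. ∎

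The proof also works inside any event that these flips preserve. We use it inside events such as $\{v\in S(G)\}$.

**Proof of Proposition B.2.** Each assertion below holds w.o.p., simultaneously for all vertices. At each step, $\mathcal E$ is the intersection of the events already established. We start from the event $\mathcal A$ of Proposition B.1, with error terms that tend to zero slowly enough.

*Step 1: large degrees.* Fix $v$ and condition on $G-v$. We may assume that it extends to a graph in $\mathcal A$, and we fix the set $S_0$ of one such extension. Any neighbourhood $N$ of $v$ creates $e(N)=O(m^2p)=o(m^3p^3)$ triangles. So its weight relative to the empty neighbourhood is $\exp\{\ell|N|+(1+o(1))\theta e(N)\}$. The spectral bound gives
$$2e(N)=\mathbf 1_N^\top Q_{S_0}\mathbf 1_N+o(mp|N|).\tag{D.5}$$
The quadratic form is at most $p|N|^2+|N\cap S_0|^2$ in the clique phase, and at most $p|N|^2+2|S_0||N|$ in the hub phase.

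For $y\ge\sqrt p$, the sets of size $ym$ therefore have total weight at most
$$\exp\{ym[-\log y-L+\theta_0Ly+o(L)]\},$$
where $\theta_0=1/s<2/3$ in the clique phase and $\theta_0=1$ in the hub phase. The function $-\log y-L+\theta_0Ly$ is convex. Checking endpoints shows that it is at most $-cL$ on $[\sqrt p,1]$ in the clique phase, and on $[\sqrt p,1-\varepsilon]$ in the hub phase.

Call a vertex *light* if its degree is at most $m\sqrt p$. In the clique phase all vertices are light. In the hub phase each vertex is light or has degree $(1-o(1))m$.

*Step 2: light vertices.* Let $G\in\mathcal A$ with its set $S_0$, and put $E=A_G-Q_{S_0}$. Let $v$ be light, with neighbourhood $N$. Put $\varphi_w=2\theta|(E\mathbf 1_N)_w|$, so that $\sum_w\varphi_w^2=o(L^2|N|)$.

For $w\notin S_0$ we have $\theta(Q_{S_0}\mathbf 1_N)_w=o(1)$. Since $\operatorname{cod}(v,w)=(A_G\mathbf 1_N)_w$, (A.2) bounds the conditional probability of the edge $vw$ by
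$$\min(1,2pe^{\varphi_w})\le C(p+\varphi_w^2/L^2).$$
For every vertex set $A$, it follows that
$$\sum_{w\in A}\pi_{vw}\le Cp|A|+o(|N|)+|A\cap S_0|.\tag{D.6}$$
Apply Lemma D.2(i) to all pairs at $v$, with $x=C'mp$ and $x'=m\sqrt p$. It shows that light vertices have degree $O(mp)$.

*Step 3: the planted set.* In the hub phase, (D.5) shows that light vertices lie in $o(m^2p^2)$ triangles and the others in at least $m^2p/3$. So $S=S(G)$ is the set of vertices that are not light. Since $\|E\mathbf 1\|^2=o(m^3p^2)$, we get $|S\triangle S_0|=o(d)$.

In the clique phase, return to the conditioning of Step 1. Condition also on $N\setminus S_0$, which has size $O(mp)$. If $|N\cap S_0|=y|S_0|$, then by (D.5) the weight of $N$ relative to $N\setminus S_0$ is at most $\exp\{-L|S_0|(y(1-y)-o(1))\}$. There are at most $2^{|S_0|}$ choices, so $y=o(1)$ or $y=1-o(1)$.

Thus every vertex lies in either $o(m^2p^2)$ or $(1+o(1))J$ triangles. This statement does not refer to $S_0$. Now apply (D.5) with the set $S_0$ of $G$ itself. Vertices of $S$ have $(1-o(1))|S_0|$ neighbours in $S_0$, and the others have $o(mp)$. Since $\|E\mathbf 1_{S_0}\|^2=o(m^3p^3)$, again $|S\triangle S_0|=o(d)$.

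A flip changes each local triangle count by at most $m=o(m^2p^2)$. So in both phases it does not change $S$.

*Step 4: unplanted pairs.* For light $v,v'$, apply Lemma D.2(i) to the pairs from $v$ to $N(v')\cap O$. By (D.6), $\Lambda=o(mp)$. So $v$ and $v'$ have $o(mp)$ common neighbours in $O$. By Step 3, a vertex of $O$ has $o(mp)$ neighbours in $S$.

Hence each unplanted pair has codegree $o(mp)$, and is present with conditional probability at most $\sqrt p$. With this bound, Lemma D.2(i) improves both counts to $O(mp^{3/2})$. The conditional probability is then $p(1+O(\sqrt pL))$. Another application of the lemma gives, for light $v,v'$ and $w\in O$,
$$\deg(v,O)=(1+o(\eta))mp,\quad|N(v)\cap N(v')\cap O|=(1+o(\eta))mp^2,\quad\deg(w,S)=O(mp^2).\tag{D.7}$$

*Step 5: planted pairs.* In the clique phase, pairs in $S$ have codegree $(1+o(1))smp$. So each is missing with conditional probability at most $\sqrt p$. By Lemma D.2(i), each $v\in S$ misses $O(\sqrt p\,K)$ vertices of $S$.

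In the hub phase, let $M$ be the set of non-neighbours in $O$ of a vertex $v\in S$, so that $|M|=o(m)$. Let $D=\{w\in O:\deg(w,M)\ge mp/10\}$. By Cauchy–Schwarz and (D.7),
$$\frac{(|D|mp/10)^2}{|M|}\le\sum_{z\in O}\deg(z,D)^2\le2mp|D|+2mp^2|D|^2 .$$
Hence $|D|\le1/p=o(mp)$. For $w\in O\setminus D$ we have $\operatorname{cod}(v,w)\ge(0.9-o(1))mp$, so $vw$ is missing with conditional probability at most $\sqrt p$.

For each $w\in O$, apply Lemma D.2(i) to the missing pairs from $v$ to $N(w)\cap O$. It gives $\deg(w,M)=o(mp)$, so $D=\emptyset$. Applying the lemma again gives $|M|=O(m\sqrt p)$ and $\deg(w,M)=O(mp^{3/2})$.

In both phases, the count that led to (A.3) now gives $t(G)=x(y)+o(\eta)$, where $y=K/d$.

*Step 6: the size.* Fix $\varepsilon>0$ and consider the graphs in $\mathcal E$ with $f'(y)\le-\varepsilon\eta$. Take the first $v\in S$ and delete all edges in $\Pi_S\setminus\Pi_{S\setminus v}$. Up to factors $1+o(\eta)$, this removes $K$ edges and $K^2/2$ triangles in the clique phase. In the hub phase it removes $m$ edges and $m^2p/2$ triangles. In either case the logarithm of the weight increases by
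$$-(r/d)\big(f'(y)+o(\eta)\big)\ge\varepsilon\eta r/(2d).$$

The new graph $G'$ has $S(G')=S\setminus v$. To recover $G$ from it, one specifies $v$ and the $O(\sqrt p)$ fraction of the pairs in $\Pi_S\setminus\Pi_{S\setminus v}$ that were missing. So $G'$ has at most $m\,e^{O(\sqrt p\,r/d)}=e^{o(\eta r/d)}$ preimages. These graphs therefore have negligible total probability.

If $f'(y)\ge\varepsilon\eta$, take the first $v\in O$ and add all pairs of $\Pi_{S\cup v}\setminus\Pi_S$. The same argument applies. Hence $f'(y)=o(\eta)$. Since $y=s+o(1)$ and $\kappa>0$, we get $y=s+o(\eta)$.

*Step 7: conclusion.* Now $t(G)=x_*+o(\eta)$. Planted pairs have $\Delta_e=(2+o(\eta))L$, except for pairs inside a hub, where $\Delta_e\asymp L/p$. By (A.2), the former are missing with conditional probability $p(1+o(\eta L))$, and the latter with probability $o(p)$.

Put $Y=G\triangle\Pi_S$. Apply Lemma D.2 to the pairs from a vertex to each of $O$, $S$, $N_Y(z)\cap O$ and $N_Y(z)\cap S$. Together with (D.7), this gives (Q1)–(Q3) and item 2 of Theorem 3.1. Item 3 follows from (Q1) in the hub phase, and from Lemma D.2(ii) with $B=\Pi_S$ in the clique phase. ∎

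## Appendix E. Proof of Proposition B.3

Fix $S$ with $|S|\in\mathcal K$. For $S_1\subset S$ with $|S\setminus S_1|\le2$, and for $\tau=O(1/\sigma)$, define on $\Omega_S$
$$H_{S_1,\tau}(Y)=\Phi(T(G))+\tau T(G)+\ell|G|,\qquad G=Y\triangle\Pi_{S_1}.$$
Note that $\tau=o(\eta\theta)$ and $t(G)=x_*+O(\eta)$. Let $H$ be a convex combination of such functions, and let $\nu_H\propto e^H$ on $\Omega_S$. In this appendix, $\pi_e$ is the conditional probability under $\nu_H$ that $Y_e=1$. We write $\nabla_eF$ for the change in $F$ when $Y_e$ goes from $0$ to $1$.

### E.1 Two technical lemmas

**Lemma E.1.** *The measure $\nu_H$ is obtained by conditioning on $\Omega_S$ a measure on all graphs whose conditional log-odds are always*

- *$\ell+O(pL)$ for pairs inside $O$,*
- *$\ell+O(\eta L)$ for pairs between $S$ and $O$,*
- *at most $\ell+o(1)$ for pairs inside $S$.*

*If $H=H_{S_1,\tau}$, the first bound holds for every pair outside $\Pi_{S_1}$. In particular, $\Omega_S'$ holds w.o.p. under $\nu_H$, and $\pi_e\le2p$ on $\Omega'_S$.*

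*Proof.* It suffices to extend each $H_{S_1,\tau}$, since extensions can be averaged. Here "planted" refers to $\Pi_{S_1}$. For $Y\in\Omega_S$, the codegrees in $G$ are as follows.

- Unplanted pairs have codegree $O(mp^2)$.
- In the clique phase, planted pairs have codegree $(1+O(\eta))smp$.
- In the hub phase, a pair $wz$ with $w\in S_1$ has codegree $(1+O(\eta))mp$ if $z\in O$, codegree $(1+O(\sqrt\eta))mp$ if $z\in S\setminus S_1$, and codegree $(1-o(1))m$ if $z\in S_1$.

The first estimate survives the deletion of any pairs from $Y$. The others survive the deletion of planted pairs.

Let $Y,Y'\in\Omega_S$. By the mean value theorem,
$$H(Y)-H(Y')=\theta^*\big(T(G)-T(G')\big)+\ell\big(|G|-|G'|\big),\qquad\theta^*=(1+O(\eta))\theta .$$
Pass from $Y'$ to $Y$ one pair at a time. First delete the planted pairs of $Y'\setminus Y$, then the unplanted ones. Next add the unplanted pairs of $Y\setminus Y'$, then the planted ones. At each step, the estimate above holds for the pair being changed. Hence there are intervals $[l_e^-,l_e^+]$ of the form claimed in the lemma such that
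$$H(Y)-H(Y')\le\varrho(Y,Y'):=\sum_{e\in Y\setminus Y'}l_e^+-\sum_{e\in Y'\setminus Y}l_e^- .$$
The McShane extension $\tilde H(Y)=\min_{Y'\in\Omega_S}\{H(Y')+\varrho(Y,Y')\}$ agrees with $H$ on $\Omega_S$. It satisfies $\nabla_e\tilde H\in[l_e^-,l_e^+]$ everywhere.

The measure proportional to $e^{\tilde H}$ lies stochastically between the product measures with log-odds $l^-$ and $l^+$. Since $pL=o(\eta)$, $\eta L=o(\sqrt\eta)$ and $\eta^2mp^2\ge\log^2m$, Chernoff's bound shows that $\Omega'_S$ holds w.o.p. ∎

Define two scales according to the position of a pair $e$.

| | inside $O$ | between $S$ and $O$ | inside $S$ |
|---|---|---|---|
| clique: $c_e$ | $mp^2$ | $mp^2$ | $mp$ |
| clique: $\bar c_e$ | $mp^2$ | $mp$ | $mp$ |
| hub: $c_e=\bar c_e$ | $mp^2$ | $mp$ | $m$ |

For $Y\in\Omega_S$, each graph $Y\triangle\Pi_{S_1}$ is contained in $G^*=Y\cup\Pi_S$, whose codegrees are $O(c_e)$. In $G^*$, a vertex of $O$ has $O(mp^2)$ neighbours in $S$ and $O(mp)$ in $O$. In the clique phase every degree is $O(mp)$. Substitution from the table gives, for $v\in S$ and $w\ne z$,
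$$\sum_{z'\in N_{G^*}(z)\setminus w}c_{wz'}\le Cmp\,c_{wz}\ \ (\text{and likewise for }\bar c),\qquad d\,c_{vw}\le Cmp\,\bar c_{wz},\tag{E.1}$$
$$\sum_ec_e\bar c_e+d\sum_{e\ni v}c_e\bar c_e+d^2\max_ec_e^2\le C(mp)^4.\tag{E.2}$$

Fix $v\in S$ and put
$$\omega_e=\bar c_e+d\,c_e\mathbf 1\{v\in e\},\qquad d_\omega(Y,Y')=\sum_{e\in Y\triangle Y'}\omega_e .$$
"Lipschitz" will refer to $d_\omega$ on $\Omega_S'$. A triangle that lies in only one of two graphs contains an edge that lies only in that graph. So $|T(G)-T(G')|\le C\sum_{e\in Y\triangle Y'}c_e$, and $T$ is $O(1)$-Lipschitz.

The next lemma uses Glauber coupling in the manner of [2, 7, 15]. The weights are chosen to keep track of the influence of a single vertex.

**Lemma E.2.** *For $Y,Y'\in\Omega_S'$,*
$$\sum_e\omega_e|\pi_e(Y)-\pi_e(Y')|\le CpL\,d_\omega(Y,Y').\tag{E.3}$$
*If $F,F'$ are polynomially bounded and $F'$ is $1$-Lipschitz, then, up to a negligible term,*
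$$|\operatorname{Cov}_{\nu_H}(F,F')|\le4p\sum_e\omega_e\,\mathbb E_{\nu_H}\big[|\nabla_eF|;\Omega_S'\big].\tag{E.4}$$

*Proof.* Since $\pi_e\le2p$, the change in $\pi_e$ is at most $2p$ times the change in its log-odds. By (A.1) and (A.2), for each component of $H$ the latter is at most
$$C\theta\,|\operatorname{cod}_G(e)-\operatorname{cod}_{G'}(e)|+C\theta(mp)^{-3}c_e\sum_{e'\in Y\triangle Y'}c_{e'} .$$
A discrepancy at $wz$ affects the codegree of $wz'$ only if $z'$ is adjacent to $z$ in $G$ or $G'$, and symmetrically with $w$ and $z$ exchanged.

By (E.1), the sum of $\omega_{wz'}$ over these $z'$ is at most $Cmp\,\omega_{wz}$. Indeed, the first inequality of (E.1) handles the terms $\bar c$ and the case $w=v$. The second handles the single extra term with $z'=v$. By (E.2), $(mp)^{-3}\sum_e\omega_ec_e\le Cmp$. Since $\theta mp=O(L)$, (E.3) follows.

Let $P_t$ be the semigroup of the heat-bath dynamics on $\Omega_S$ that updates each pair at rate one; in this proof $t$ denotes time. Couple two copies with the same clocks and uniform variables. Start them from a finite measure whose marginals are at most $m^C\nu_H$. By stationarity, at any time the mass on which either copy is outside $\Omega_S'$ is negligible.

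By (E.3), the integral $D_t$ of $d_\omega$ satisfies $D_t'\le-D_t/2$ up to a negligible term. Hence $D_t\le e^{-t/2}D_0$, up to a negligible term. With $t_0=\log^2m$, write
$$\operatorname{Cov}(F,F')=\operatorname{Cov}(F,P_{t_0}F')+\int_0^{t_0}\sum_e\mathbb E\big[\pi_e(1-\pi_e)\,\nabla_eF\,\nabla_eP_tF'\big]\,dt .$$
Starting the coupling from two independent stationary copies shows that the first term is negligible.

For the term indexed by $e$, start from the two configurations that differ only at $e$, weighted by $\nu_H\,\pi_e(1-\pi_e)|\nabla_eF|$. Both marginals are at most $2\|F\|_\infty\nu_H$. Up to a negligible error, this term is therefore at most $e^{-t/2}\omega_e\,\mathbb E[\pi_e|\nabla_eF|;\Omega'_S]$ in absolute value. Integrating gives (E.4). ∎

### E.2 The central limit theorem

Take $H=H_{S,\tau}$. For $\tau=0$, symmetry shows that the law of $T$ under $\nu_H$ is its law given $\mathcal W_{|S|}$.

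By Lemma E.1 and Chernoff's bound, w.o.p. $\nabla_eT=(1+o(1))\gamma_e$ for all $e$. Here $\gamma_e$ is negative on planted pairs and positive on the others. In the column order of the table above, $|\gamma_e|$ equals
$$\big(mp^2,\ (1+s)mp^2,\ smp\big)\quad\text{(clique)},\qquad\big((1+s)mp^2,\ mp,\ m\big)\quad\text{(hub)}.$$
By (A.2), on $\Omega'_S$ we have $\pi_e=(1+o(1))p$, except inside a hub, where $\pi_e=o(p)$. Decompose
$$T=\sum_e\gamma_e(Y_e-\pi_e)+\sum_e\gamma_e\pi_e+\Big(T-\sum_e\gamma_eY_e\Big).$$

The covariance of $T$ with the first term is
$$\sum_e\gamma_e\,\mathbb E[\pi_e(1-\pi_e)\nabla_eT]=(1+o(1))\sigma^2 .$$
The second term is $O(pL)$-Lipschitz by (E.3). The third has expected absolute gradients $o(c_e)$. By (E.4) and (E.2), each has covariance $o(p(mp)^4)=o(\sigma^2)$ with $T$.

Thus $\operatorname{Var}_{\nu_H}T=(1+o(1))\sigma^2$, uniformly for $\tau=O(1/\sigma)$. This variance is the second derivative of the cumulant generating function of $T$ at $\tau$. Integrating twice proves (i).

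### E.3 Interpolation between planted sizes

Fix $u\in S\setminus v$. For $i,j\in\{0,1\}$, obtain $S_{ij}$ from $S$ by removing $u$ if $i=0$ and removing $v$ if $j=0$. Put $G_{ij}=Y\triangle\Pi_{S_{ij}}$ and $H_{ij}=H_{S_{ij},0}$. For $\alpha,\alpha'\in[0,1]$, let $H$ be the bilinear interpolation of the $H_{ij}$, and put $Z(\alpha,\alpha')=\sum_{\Omega_S}e^H$.

At a corner with $|S_{ij}|\in\mathcal K$, we may replace $\Omega_S$ by $\Omega_{S_{ij}}$ with negligible relative error. Indeed, Lemma E.1 and Chernoff's bound show that $\Omega_{S_{ij}}$ holds w.o.p. under $\nu_{H_{ij}}$. Conversely, $\Omega'_{S_{ij}}\subset\Omega_S$, and Lemma E.1 applies to $S_{ij}$.

Take $|S|=k+1$. The second difference of $\log\binom mk$ is $O(1/d)$. Therefore
$$R_k-R_{k-1}=\int_0^1\!\!\int_0^1\Big(\mathbb E_{\nu_H}[H_{11}-H_{10}-H_{01}+H_{00}]+\operatorname{Cov}_{\nu_H}(\partial_\alpha H,\partial_{\alpha'}H)\Big)d\alpha\,d\alpha'+O(1/d).\tag{E.5}$$

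*The expectation.* Write $T(G_{ij})=T'+A_i+B_j+C_{ij}$. The four terms count triangles containing neither $u$ nor $v$, only $u$, only $v$, and both. By the counts in Appendix A, $A_1-A_0$ and $B_1-B_0$ equal $(1+O(\eta))J$.

By (A.1), the mixed difference of $\Phi(T'+A_i+B_j)$ is $(36\beta g''(x_*)+O(\eta))LJ^2/(mp)^4$. Adding $C_{ij}$ changes the corresponding value of $\Phi$ by $(1+O(\eta))\theta C_{ij}$. Only the pair $uv$ contributes to the mixed difference of $\ell|G_{ij}|$.

In the clique phase, $C_{11}=(1-Y_{uv})(1+O(\eta))smp$, and the other $C_{ij}$ are $O(mp^2)$. The edge term is $\ell(1-2Y_{uv})$, and $\mathbb EY_{uv}=O(p)$. Using $6s\beta g'(x_*)=2$, the expectation in (E.5) is
$$\big(9s^4\beta g''(x_*)+2-1+O(\eta)\big)L=(f''(s)+O(\eta))L .$$
In the hub phase, $\theta C_{ij}=O(L/p)$ and the edge term is $O(L)$. The expectation is
$$\big(9\beta g''(x_*)+O(\eta)\big)L/p^2=(f''(s)+O(\eta))L/p^2 .$$
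In both phases it equals $-(1+O(\eta))\Gamma$.

*The covariance.* Call the pairs of $\Pi_{S_{1j}}\setminus\Pi_{S_{0j}}$ switched. They all contain $u$. With $M_u=T(G_{1j})-T(G_{0j})=(1+o(1))J$,
$$H_{1j}-H_{0j}=\Phi\big(T(G_{0j})+M_u\big)-\Phi\big(T(G_{0j})\big)+\ell\sum_{e\text{ switched}}(1-2Y_e).$$
By (A.1), the derivative of this expression in $M_u$ is $O(\theta)$. Its derivative in $T(G_{0j})$ is $O(\theta J/(mp)^3)=O(\theta/d)$. Switched pairs satisfy $|\ell|=O(\theta c_e)$.

The variable $M_u$ is a difference of two counts of triangles that contain a switched pair. Changing a pair $e\ni u$ alters each count by $O(c_e)$, and changing any other pair alters it by at most one. In the clique phase, a pair inside $O$ has no effect, and a pair $wz$ with $w\in S\setminus u$ and $z\in O$ has an effect only if $Y_{uz}=1$. That event has probability $O(p)=O(c_{wz}/d)$. It follows that
$$\mathbb E_{\nu_H}\big[|\nabla_e\partial_\alpha H|;\Omega_S'\big]\le C\,\frac\theta d\,c_e\big(1+d\,\mathbf 1\{u\in e\}\big).\tag{E.6}$$

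Apply the same counting at $v$ to two arbitrary graphs in $\Omega'_S$, as was done for $T$. A pair not containing $v$ can affect these counts only if $\bar c_e\ge d$. Hence $\partial_{\alpha'}H$ is $O(\theta/d)$-Lipschitz. By (E.4), (E.6) and (E.2),
$$|\operatorname{Cov}_{\nu_H}(\partial_\alpha H,\partial_{\alpha'}H)|\le Cp\,(\theta/d)^2(mp)^4=O(pL\,\Gamma)=o(\eta\Gamma).$$
Substituting the two estimates into (E.5) proves (iii).

*The means.* Set $\alpha'=1$ and $T_\alpha=(1-\alpha)T(G_{01})+\alpha T(G_{11})$. Up to negligible terms, $\mathbb E_{\nu_H}T_\alpha$ equals $\mu_k$ at $\alpha=0$ and $\mu_{k+1}$ at $\alpha=1$. Its derivative is
$$\mathbb E_{\nu_H}M_u+\operatorname{Cov}_{\nu_H}(\partial_\alpha H,T_\alpha).$$
The first term is $(1+o(1))J$. Since $T_\alpha$ is $O(1)$-Lipschitz, (E.4), (E.6) and (E.2) bound the second by $Cp(\theta/d)(mp)^4=O(pLJ)$. This proves (ii). ∎
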